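\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\newcommand{\mbf}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KR}{\mathbb{KR}}
\newcommand{\tl}{^{\sim}}
\DeclareMathOperator{\sti}{sti}
\DeclareMathOperator{\pro}{pro}
\DeclareMathOperator{\midp}{mid}
\DeclareMathOperator*{\ext}{ext}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\bf Limits of damping\\ in the subdifferential Newton method\\
for interval linear systems of equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Formal solutions of interval linear systems in Kaucher arithmetic can be computed by
the subdifferential Newton method with a constant damping factor $\tau$, or by splitting
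iterations, which converge when a certain spectral radius $\varrho$ is less than one.
We construct a $15\times15$ system with proper data and $\varrho<1$ on which the Newton
method, started at the usual midpoint vector, fails for every $\tau\in(0,1]$ and every
choice of subgradients. In larger examples, the contraction factor of the triangular
splitting is arbitrarily small. Such systems exist with $\varrho<0.991$, but not with
$\varrho<\sqrt3/2$, where all sufficiently small $\tau$ give global convergence.
If subgradients are taken from Clarke's generalized Jacobian, every $\tau$ gives global
convergence for $\varrho<4^{-1/3}$, and this constant cannot be raised above $2^{-1/2}$.
\end{abstract}

\section{Introduction}

This paper deals with square interval systems of linear equations
\begin{equation}\label{System}
\mbf{A}x=\mbf{b},\qquad \mbf{A}=(\mbf{a}_{ij})\in\KR^{n\times n},\quad \mbf{b}\in\KR^n,
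\end{equation}
where $\KR$ is Kaucher interval arithmetic \cite{Kaucher}.

\begin{definition}
A \textsl{formal solution} of \eqref{System} is a vector $\mbf{x}\in\KR^n$ for which
the product $\mbf{A}\mbf{x}$, evaluated in $\KR$, equals $\mbf{b}$.
\end{definition}

Formal solutions are used to estimate solution sets of interval systems \cite{Shary96}.
S.\,P.~Shary \cite{Shary} presents three algorithms for computing them. Two are
stationary iterations with explicit convergence conditions. The point splitting method
\texttt{ARMSplit} converges if a spectral radius $\varrho$, recalled in \eqref{Rho}
below, is less than one \cite[Theorem~4]{Shary}. The triangular splitting method
\texttt{TrnSplit} converges if another spectral radius $\rho(\mathcal Q)$ is less than
one \cite[Theorem~5]{Shary}. The third algorithm is the subdifferential Newton method
with a damping factor $\tau\in(0,1]$. Its convergence is stated in
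\cite[Theorem~3]{Shary} under three hypotheses: each row of $\mbf{A}$ is entirely proper
or entirely improper, all point matrices in the proper projection of $\mbf{A}$ are
absolutely regular, and $\mbf{A}$ is ``sufficiently narrow''. The last hypothesis is
not quantified.

The experiments in \cite{Shary} end with the conclusion that the Newton method has
a wider scope than the stationary iterations. It is therefore natural to try to replace
the narrowness hypothesis by their convergence conditions, at least when $\tau$ may be
chosen to suit the system. Our main result, Theorem~\ref{MainTheo}, shows that this is
impossible. There is a system with proper data and a proper solution that satisfies both
conditions, and on which no constant $\tau$ makes the Newton method converge from its
prescribed starting vector. In such systems $\rho(\mathcal Q)$ can be arbitrarily small
if the order is allowed to grow.

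The quantity $\varrho$, on the other hand, does yield explicit narrowness conditions,
valid even when proper and improper entries are mixed. Our results are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
$\varrho<4^{-1/3}\approx0.630$ & every $\tau$ works (Clarke subgradients)
  & Theorem~\ref{AllTheo}\\
$\varrho>2^{-1/2}\approx0.707$ & $\tau=1$ may fail & Example~\ref{SmallExample}\\
$\varrho<\sqrt3/2\approx0.866$ & all small $\tau$ work & Theorem~\ref{SmallTheo}\\
$\varrho>(27/28)^{1/4}\approx0.991$ & all $\tau$ may fail on one system
  & Theorem~\ref{MainTheo}\\
\hline
\end{tabular}
\end{center}
We do not determine the exact threshold in either of the two gaps.

Cycles of the \emph{undamped} Newton method for piecewise linear equations are well known.
J.~van der Wal \cite{Wal} found one for discounted Markov games. I.~Ben Gharbia and
J.\,Ch.~Gilbert \cite{BenGil} gave cyclic examples for complementarity problems with
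a $P$-matrix, and A.~Griewank et al.\ \cite{GBRS} did so for absolute value equations
$z-A|z|=b$; see also \cite{Armijo}. For the latter equations, the undamped method
converges if $\|A\|_\infty<1/2$ \cite{GBRS,RadonsRump}. The cyclic equation in three
unknowns at the core of our construction is of the type used in \cite{BenGil,GBRS}.
We add a choice of coefficient for which the cycle survives all damping, a way to enter
the cycle from one fixed starting vector, and an embedding into an interval system
whose splittings are contractions. We know of no earlier example with these properties.

\section{Kaucher interval arithmetic}

An element of $\KR$ is a pair $\mbf{a}=[\underline{\mbf{a}},\overline{\mbf{a}}]$ of real
numbers. It is \emph{proper} if $\underline{\mbf{a}}\le\overline{\mbf{a}}$ and
\emph{improper} otherwise. The proper interval with the same endpoints is $\pro\mbf{a}$,
and $|\mbf{a}|=\max\{|\underline{\mbf{a}}|,|\overline{\mbf{a}}|\}$. Addition and its
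inverse $\ominus$ act on each endpoint separately. For real $a$, we write
$a^{\pm}=\max\{\pm a,0\}$.

The \emph{standard immersion} $\sti$ sends $\mbf{x}\in\KR^n$ to the vector $z\in\R^{2n}$
made up of the pairs
\[
z_j=(u_j,v_j)=(-\underline{\mbf{x}}_j,\overline{\mbf{x}}_j),\qquad j=1,\dots,n.
\]
This differs from \cite{Shary} only in the order of the coordinates. Accordingly, we
divide $2n\times2n$-matrices into $2\times2$ blocks. Let $S(u,v)=(v,u)$. Multiplication
by a real number $a$ acts on a pair as the matrix $a\tl=a^+I+a^-S$. Multiplication by
a point matrix $G$ acts as the matrix $G\tl$ with the blocks $g_{ij}\tl$. One calls $G$
\emph{absolutely regular} if $G\tl$ is nonsingular or, equivalently, if both $G$ and
$|G|$ are nonsingular \cite[Theorem~2]{Shary}.

The lattice representation of the interval product \cite[Section~2]{Shary} becomes
\begin{equation}\label{Product}
\sti(\mbf{a}\mbf{x})=\ext_{a\in\pro\mbf{a}}\;a\tl\sti(\mbf{x}),\qquad
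\mbf{a},\mbf{x}\in\KR.
\end{equation}
Here ``$\ext$'' is the componentwise maximum for proper $\mbf{a}$ and the componentwise
minimum for improper $\mbf{a}$. It suffices to let $a$ run over the endpoints of
$\mbf{a}$ and, if $0\in\pro\mbf{a}$, zero. So each coordinate in \eqref{Product} is an
extremum of at most three linear forms. For instance, multiplication by $[-\beta,1]$,
$0\le\beta\le1$, acts as
\begin{equation}\label{Phi}
\phi_\beta(u,v)=\bigl(\max\{u,\beta v,0\},\ \max\{v,\beta u,0\}\bigr).
\end{equation}

\section{Theory}

\subsection{The subdifferential Newton method}

Put $\Psi(z)=\sti(\mbf{A}\sti^{-1}(z))$ and $b=\sti(\mbf{b})$. System \eqref{System}
is equivalent to $\Psi(z)=b$, and each coordinate of $\Psi$ is a sum of extrema of
linear forms.

\begin{definition}
A \textsl{subgradient} of $\Psi$ at $z$ is a matrix $D$ obtained by replacing each
extremum in $\Psi$ with a convex combination of the linear forms that attain it at $z$.
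It is a \textsl{Clarke subgradient} if it is a convex combination of limits of Jacobian
matrices of $\Psi$ at points tending to $z$ \textnormal{\cite{Clarke}}.
\end{definition}

If each row of $\mbf{A}$ is entirely proper or entirely improper, the sum rule of convex
analysis shows that our subgradients are exactly those of \cite{Shary}. We keep the name
for arbitrary $\mbf{A}$.

A step of the method subtracts $\tau(D^{(k)})^{-1}(\Psi(z^{(k)})-b)$ from $z^{(k)}$,
where $D^{(k)}$ is a subgradient at $z^{(k)}$. Since $D^{(k)}z^{(k)}=\Psi(z^{(k)})$,
this can be written as
\begin{equation}\label{Newton}
z^{(k+1)}=\theta z^{(k)}+\tau y^{(k)},\qquad D^{(k)}y^{(k)}=b,\qquad\theta=1-\tau.
\end{equation}
We call $y^{(k)}$ the \emph{Newton point}. The factor $\tau\in(0,1]$ is the same at all
steps. The \emph{midpoint start}, prescribed in \cite{Shary}, is the solution of
$(\midp\mbf{A})\tl z^{(0)}=b$, where $\midp\mbf{A}$ is the matrix of midpoints.

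\subsection{Distributive splittings}

\begin{definition}
An absolutely regular matrix $G$ defines a \textsl{distributive splitting} of $\mbf{A}$
if $g_{ij}=0$ whenever $0\in\pro\mbf{a}_{ij}$, and every other $g_{ij}$ lies outside
the interior of $\pro\mbf{a}_{ij}$ and is either zero or of the same sign as
$\mbf{a}_{ij}$.
\end{definition}

This includes both point splittings of \cite{Shary}. For $0\notin\pro\mbf{a}_{ij}$, they
take as $g_{ij}$ the endpoint of least or of greatest modulus, respectively.
Put $V=(G\tl)^{-1}$ and $H=(h_{ij})=|\mbf{A}-G|$. The quantity in
\cite[Theorem~4]{Shary} is the spectral radius
\begin{equation}\label{Rho}
\varrho=\rho\bigl(|V|\,H\tl\bigr).
\end{equation}
Like $G\tl$, the matrix $V$ commutes with the simultaneous interchange of all $u_j$ and
$v_j$. Its blocks therefore have the form $p_{ij}I+q_{ij}S$. With $P=(p_{ij})$ and
$Q=(q_{ij})$, the coordinates $u_j\pm v_j$ split $|V|H\tl$ into the two matrices
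$(|P|\pm|Q|)H$. Hence
\[
\varrho=\rho(M),\qquad M=(m_{ij})=(|P|+|Q|)\,H.
\]

We need the condition of \cite[Theorem~5]{Shary} only for matrices $\mbf{A}$ with unit
diagonal. It then reads $\rho(\mathcal Q)<1$, where $\mathcal Q=(I-L)^{-1}U$, and $L$,
$U$ are the strictly lower and upper triangular parts of $|\mbf{A}|$.\footnote{This
$\mathcal Q$ corresponds to a forward sweep through the equations. For a backward sweep,
one reverses the numbering in our examples, which does not affect the Newton method.}

A nonnegative matrix with row sums at most one is called \emph{substochastic}.

\begin{proposition}\label{BlockPropo}
Let $G$ define a distributive splitting of $\mbf{A}$.
\begin{itemize}
\item[\rm(a)] For each $i,j$, there are $\beta,\kappa\in[0,1]$, $\epsilon=\pm1$ and
$E\in\{\pm I,\pm S\}$ such that
\[
\sti(\mbf{a}_{ij}\mbf{x}_j)-g_{ij}\tl z_j
 =h_{ij}E\bigl(\kappa\epsilon z_j+(1-\kappa)\phi_\beta(\epsilon z_j)\bigr)
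\]
for all $z_j=\sti(\mbf{x}_j)$. Here $\beta=0$ unless zero is interior to
$\pro\mbf{a}_{ij}$.
\item[\rm(b)] For any subgradient $D$, the block $(i,j)$ of $D-G\tl$ is a substochastic
matrix multiplied by $\pm h_{ij}$.
\item[\rm(c)] If $\varrho<1$, all subgradients are nonsingular, their inverses are
uniformly bounded, and \eqref{System} has a unique formal solution.
\end{itemize}
\end{proposition}

\begin{proof}
We omit the indices. If $0\in\pro\mbf{a}$, then $g=0$ and
$\pro\mbf{a}=\pm h[-\beta,1]$. So \eqref{Product} gives (a) with $\kappa=0$; a minimum
is turned into a maximum by changing the signs of the argument and of the result.
If $\pro\mbf{a}$ is positive, the left-hand side in (a) is $\ext\,(a-g)z$, where $a-g$
runs over $\pm h[\kappa,1]$. It remains to note that
$\max_{s\in[\kappa,1]}sz=\kappa z+(1-\kappa)\phi_0(z)$. A negative $\pro\mbf{a}$
contributes an additional factor $S$. The linear forms in these expressions give (b).

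By (b), the block $(i,j)$ of $I-VD$ has maximum norm at most $m_{ij}$. If $\rho(M)<1$,
then $\|I-VD\|\le q<1$ for all $D$ in one weighted maximum norm. Thus $VD$ has
a uniformly bounded inverse, and the continuous piecewise linear map
$z\mapsto z-V(\Psi(z)-b)$ is a contraction. This proves (c).
\end{proof}

\section{A system on which every damping factor fails}

\subsection{A model equation}

Consider the equation $F(t)=0$ in $\R^5$, where
\begin{equation}\label{Model}
\begin{aligned}
F_1(t)&=t_1+3t_3^++\tfrac12t_4^++\tfrac32t_5^++1, &\qquad F_4(t)&=t_4+1,\\
F_2(t)&=t_2+3t_1^++\tfrac34t_4^++t_5^++1, & F_5(t)&=t_5+2t_4^++1,\\
F_3(t)&=t_3+3t_2^++\tfrac12t_5^++1.
\end{aligned}
\end{equation}
It has the solution $t^*=(-1,\dots,-1)$. In each open orthant, $F$ coincides with an
affine map, and the zero of that map is the Newton point.

The first three unknowns will cycle. Their Newton points will be the cyclic shifts of
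$(-1,2,-1)$, which sum to zero because the coefficient in \eqref{Model} is exactly $3$.
This is why averaging cannot break the cycle. The unknowns $t_4$ and $t_5$ steer the
iteration into it. Put
\[
\zeta=\bigl(\tfrac14,-\tfrac14,-\tfrac14,-1,1\bigr),\qquad
\xi=\bigl(\tfrac12,-\tfrac32,-\tfrac12,-1,-1\bigr).
\]

\begin{proposition}\label{ModelPropo}
For every $\tau\in(0,1]$, at least one of the starting vectors $-\zeta$ and $-2\zeta$
has the following property. The Newton iterates for \eqref{Model} with damping factor
$\tau$ have no zero coordinates, satisfy $\|t^{(k)}\|_\infty\le2$, and do not converge.
\end{proposition}

\begin{proof}
Substitution in \eqref{Model} gives the following Newton points.
\[
\begin{array}{c|c}
\text{signs of }t & \text{Newton point}\\ \hline
(-,+,+,+,-) & \zeta\\
(+,-,-,-,+) & \xi\\
(+,-,-,-,-) & (-1,2,-1,-1,-1)
\end{array}
\]
The last line remains valid under cyclic shifts of the first three coordinates.

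The equalities $2\theta^k=1$ and $3\theta^l=1$ with integers $k,l\ge1$ would imply
$2^l=3^k$. So we can choose $p\in\{2,3\}$ with $p\theta^k\ne1$ for all $k\ge0$.
Start at $t^{(0)}=(1-p)\zeta$. By the first line of the table,
$t^{(k)}=(1-p\theta^k)\zeta$ up to and including the first $k$ for which
$\sigma=1-p\theta^k$ is positive. The preceding coefficient was negative, so
$\sigma\le\tau$. The second line of the table now gives
\[
t^{(k+1)}=\tau(\xi+\delta\zeta),\qquad \delta=\theta\sigma/\tau\in[0,1).
\]
The last two coordinates of this vector are negative, and they stay negative, since
their Newton values are $-1$ from now on. The first three coordinates, divided by
$\tau$, form a point of the set
\[
\Omega=\{\,w\in\R^3\mid w_1>0,\ \ \theta w_1<1,\ \ -2<w_2\le-1,\ \ -1\le w_3<0\,\}.
\]
By the third line, one step takes $w\in\Omega$ to
\[
w'=(\theta w_1-1,\ \theta w_2+2,\ \theta w_3-1).
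\]
Here $-1\le w_1'<0$ and $-2<w_3'\le-1$. Also, $w_2'>0$ and
$\theta w_2'\le\theta(2-\theta)<1$. Thus $(w_2',w_3',w_1')\in\Omega$, and by cyclic
symmetry the argument repeats forever. At each of these steps, a negative coordinate has
Newton value $2$ and increases by more than $2\tau$. So the iterates do not converge.
They satisfy the stated bound because they are convex combinations of $t^{(0)}$ and
the Newton points listed above.
\end{proof}

\subsection{Embedding into an interval system}

How can the coefficients $3$ arise in a system whose splitting is a contraction?
A product with $[-\beta,1]$ can transmit one endpoint unchanged while it acts
nonlinearly on the other. We use the unchanged endpoints to form a linear feedback loop
with gain $27/28$. Solving this loop produces the factor $27=3^3$.

Fix $\gamma\in(27/28,1)$ and put $\beta=27/(28\gamma)<1$. Let
\begin{equation}\label{CoreMatrix}
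\mbf{A}_1=\begin{pmatrix}
1&0&0&[-\gamma,0]&0&0\\[1mm]
[-\beta,1]&1&0&0&[0,\frac{27}4]&[0,9]\\[1mm]
0&[-\beta,1]&1&0&0&[0,\frac32]\\[1mm]
0&0&[-\beta,1]&1&[0,\frac12]&[0,\frac32]\\[1mm]
0&0&0&0&1&0\\[1mm]
0&0&0&0&[0,2]&1
\end{pmatrix}.
\end{equation}
For $\|t\|_\infty<3$ and a large constant $R$, put $\omega=28\gamma t_1$ and define
$\mbf{x}(t)$ by
\begin{equation}\label{Param}
\begin{aligned}
\mbf{x}_1&=[-R+\omega,\ \beta(R-\omega)+27t_1], &\qquad
\mbf{x}_4&=[R-\omega,\ (R+\omega)/\gamma],\\
\mbf{x}_2&=[-R-\omega,\ \beta(R+\omega)+9t_2], & \mbf{x}_5&=[-R,\ t_4],\\
\mbf{x}_3&=[-R+\omega,\ \beta(R-\omega)+3t_3], & \mbf{x}_6&=[-R,\ t_5].
\end{aligned}
\end{equation}

More generally, define $\mbf{A}_m$ of order $4m+2$ as follows. Take $m$ consecutive
copies of the first four unknowns and equations, all sharing the last two unknowns and
equations. In each copy, move the entry $[-\gamma,0]$ to the column of the fourth unknown
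of the preceding copy, the first copy being preceded by the last. Define $\mbf{x}(t)$
by \eqref{Param} in every copy, and put $\mbf{b}_m=\mbf{A}_m\mbf{x}(t^*)$.

The graph of the off-diagonal entries of $|\mbf{A}_m|$ has just one cycle. Its length
is $4m$, and the product of its entries is $\gamma^m$. For the splitting with $G=I$,
we therefore have $\varrho=\gamma^{1/4}<1$.

\begin{proposition}\label{EmbedPropo}
If $R$ is large enough, then $\mbf{x}(t^*)$ and $\mbf{b}_m$ are proper. Moreover, the
affine injection $z(t)=\sti(\mbf{x}(t))$ takes the nonconvergent sequence of
Proposition~\ref{ModelPropo} to a run of the method \eqref{Newton} for
$\mbf{A}_mx=\mbf{b}_m$, along which all subgradients are unique.
\end{proposition}

\begin{proof}
Since $\gamma<1$, all intervals \eqref{Param} are proper for large $R$, and hence so is
$\mbf{b}_m$. By \eqref{Phi},
\[
[-\beta,1]\cdot[-u,\ \beta u+s]=[-u,\ \beta u+s^+]
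\qquad\text{if } u>0 \text{ and } \beta s<(1-\beta^2)u.
\]
For large $R$, this applies to $\mbf{x}_1,\mbf{x}_2,\mbf{x}_3$. Furthermore,
$[-\gamma,0]\,\mbf{x}_4=[-R-\omega,0]$, and $[0,a]\,[-R,s]=[-aR,as^+]$ for $a\ge0$.
Using $\beta\omega=27t_1$ and $\omega/\gamma=28t_1$, we find that the left endpoints of
$\mbf{A}_1\mbf{x}(t)\ominus\mbf{b}_1$ vanish, while the right endpoints are
\[
0,\quad 9F_2(t),\quad 3F_3(t),\quad F_1(t),\quad F_4(t),\quad F_5(t).
\]
For $\mbf{A}_m$, the first four values are repeated in each copy. Thus
$\Psi(z(t))-b=\Lambda F(t)$ with a constant matrix $\Lambda$.

If $t$ has no zero coordinates, each extremum in $\Psi$ is attained at $z(t)$ by just one
form. The only subgradient is then $D=\Psi'(z(t))$, and the chain rule gives
$Dz'=\Lambda F'(t)$. If $\hat t$ is the Newton point of $F$ at $t$, then
\[
D\bigl(z(\hat t)-z(t)\bigr)=-\Lambda F(t)=b-Dz(t).
\]
The matrix $D$ is nonsingular by Proposition~\ref{BlockPropo}(c), so $z(\hat t)$ is the
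Newton point at $z(t)$. Finally, an affine map preserves convex combinations.
\end{proof}

\subsection{The starting vector}

The midpoint start turns out to offer no protection: three more unknowns can move it to
any given place. Append to a system \eqref{System} the equations
\begin{equation}\label{Border}
x_{n+1}=[1,3],\qquad x_{n+2}=1,\qquad [0,2]\,x_{n+2}+x_{n+3}=[0,2].
\end{equation}
To the left-hand and right-hand sides of equation $i\le n$, add respectively
\[
\mbf{c}_i\,x_{n+1}+[0,2e_i]\,x_{n+2}+f_i\,x_{n+3}
\qquad\text{and}\qquad \mbf{c}_i\,[1,3]+[0,2e_i].
\]
Here $\mbf{c}_i$ is $[0,2c_i]$ or $[-2c_i,0]$, and $c_i,e_i,f_i\ge0$. We call the result
a \emph{bordered system}. Its formal solutions are those of \eqref{System} followed by
$[1,3]$, $1$, $0$.

\begin{proposition}\label{StartPropo}
Suppose that $(\midp\mbf{A})\tl$ and all subgradients of $\Psi$ are nonsingular, and let
$z^\circ\in\R^{2n}$. There is a bordered system with the following property. For every
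$\tau$, the first $n$ pairs of any run from its midpoint start form a run for
\eqref{System} from $z^\circ$.
\end{proposition}

\begin{proof}
At the midpoint start, the new unknowns equal $[1,3]$, $1$ and $[-1,1]$. For the old
unknowns, the midpoint system becomes $(\midp\mbf{A})\tl z=b+\delta$, where
\[
\delta_i=(e_i-f_i)(1,1)+
\begin{cases}
c_i(1,3),&\text{if }\mbf{c}_i=[0,2c_i],\\
c_i(3,1),&\text{if }\mbf{c}_i=[-2c_i,0].
\end{cases}
\]
Every vector in $\R^2$ has this form, so we can make $z^\circ$ the solution.

During the iteration, $x_{n+1}$ and $x_{n+2}$ keep their exact values. The linearizations
of products with these two unknowns are therefore exact at every Newton point.
By \eqref{Border}, every Newton point has $x_{n+3}=0$. Hence all terms added to the first
$n$ equations cancel in the linear system for the Newton point.
\end{proof}

\begin{theorem}\label{MainTheo}
For every $\gamma\in(27/28,1)$ and every integer $m\ge1$, there is a system
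\eqref{System} of order $8m+7$ with the following properties.
\begin{itemize}
\item[\rm(a)] The matrix, the right-hand side and the unique formal solution are proper,
and every point matrix in $\mbf{A}$ is absolutely regular.
\item[\rm(b)] The convergence conditions of \textnormal{\texttt{ARMSplit}} and
\textnormal{\texttt{TrnSplit}} hold, with
\[
\varrho=\gamma^{1/4},\qquad\rho(\mathcal Q)=\gamma^m.
\]
\item[\rm(c)] For every constant damping factor $\tau\in(0,1]$ and every choice of
subgradients, the subdifferential Newton method with the midpoint start is well defined
and does not converge.
\end{itemize}
\end{theorem}

\begin{proof}
Take the direct sum of two copies of $\mbf{A}_mx=\mbf{b}_m$. This system and every
bordered version of it have unit diagonal. The graph of the off-diagonal entries has
exactly two cycles, each of length $4m$ and with product of magnitudes $\gamma^m$.
So $\rho(|\mbf{A}|-I)=\gamma^{1/4}<1$. It follows that $A$ and $|A|$ are nonsingular
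for every $A\in\mbf{A}$, in particular for the midpoint matrix.

We may thus apply Proposition~\ref{StartPropo} to the direct sum, with
$z^\circ=\bigl(z(-\zeta),z(-2\zeta)\bigr)$. Let $\mbf{A}x=\mbf{b}$ be the resulting
system, of order $2(4m+2)+3$.

Every nondegenerate entry of $\mbf{A}$ contains zero. Both point splittings of
\cite{Shary} therefore take for $G$ the matrix of the point entries, which is the identity
with the numbers $f_i$ added in the last column. We have $G\ge0$ and $G^{-1}=2I-G$,
whence $M=GH$. This matrix differs from $H$ only in the next to last column, and its next
to last row is zero. Its graph has the same two cycles, and $\varrho=\gamma^{1/4}$.
Together with Propositions~\ref{BlockPropo}(c) and~\ref{EmbedPropo}, this proves (a)
and shows that the method is well defined.

The characteristic polynomial of $\mathcal Q$ is $\det(\lambda(I-L)-U)$. Each of the two
cycles has exactly one entry above the diagonal and contributes the factor
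$\lambda^{4m}-\gamma^m\lambda^{4m-1}$. Every other unknown contributes the factor
$\lambda$. This proves (b).

By Proposition~\ref{StartPropo}, the iteration runs independently in the two copies, from
$z(-\zeta)$ and $z(-2\zeta)$. By Propositions~\ref{ModelPropo} and~\ref{EmbedPropo},
for each $\tau$ at least one of these runs has no choice of subgradients and does not
converge. This proves (c).
\end{proof}

For $m=1$, the order is $15$. Letting $m$ grow, we see that no condition
$\rho(\mathcal Q)<\varepsilon$ with $\varepsilon>0$ independent of $n$ can replace the
narrowness hypothesis in \cite[Theorem~3]{Shary}, even if $\tau$ may depend on both
$\mbf{A}$ and $\mbf{b}$.

\section{Explicit conditions for convergence}

In this section, $\mbf{A}\in\KR^{n\times n}$ may have proper and improper entries in
any positions.

\subsection{Small damping factors}

Could $\varrho$ in Theorem~\ref{MainTheo} be made small as well? The next result shows
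that it cannot. Its proof uses the monotonicity argument for passing to weak limits
that goes back to G.~Minty \cite{Minty}.

\begin{theorem}\label{SmallTheo}
Let $\mbf{A}$ have a distributive splitting with $\varrho<\sqrt3/2$. Then there is
$\tau_0>0$, depending only on $\mbf{A}$, such that for $0<\tau\le\tau_0$ the method
\eqref{Newton} converges to the image of the unique formal solution, for every
$\mbf{b}$, every starting vector and every choice of subgradients.
\end{theorem}

\begin{proof}
We first construct a suitable Euclidean norm. On pairs, put
\[
\|(u,v)\|^2=u^2-uv+v^2\ \ge\ \tfrac34\max\{u^2,v^2\}.
\]
A substochastic $2\times2$-matrix is a convex combination of zero-one matrices with at
most one unit in each row. Among these, $I$ and $S$ are isometries. Each of the others
sends $(u,v)$ to $(w,w)$, $(w,0)$ or $(0,w)$ with $w\in\{u,v,0\}$, and so has norm at most
$2/\sqrt3$. By Proposition~\ref{BlockPropo}(b), the block $(i,j)$ of $I-VD$ has norm at
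most $2m_{ij}/\sqrt3$.

Choose a positive matrix $M'\ge2M/\sqrt3$ with $q=\rho(M')<1$. Let $a$ and $c$ be its
positive right and left Perron vectors. The Cauchy--Schwarz inequality gives
$(M's)_i^2\le qa_i\sum_jm'_{ij}s_j^2/a_j$ for $s\in\R^n$. Multiply by $c_i/a_i$ and sum
over $i$. It follows that, in the Euclidean norm $\|z\|^2=\sum_i(c_i/a_i)\|z_i\|^2$,
\begin{equation}\label{Euclid}
\|I-VD\|\le q<1\qquad\text{for all subgradients }D.
\end{equation}

Put $r^{(k)}=V(\Psi(z^{(k)})-b)$, and let $z^*$ be the solution. By \eqref{Euclid},
\begin{equation}\label{Growth}
(1-q)\|z^{(k)}-z^*\|\le\|r^{(k)}\|,\qquad
\|r^{(k+1)}-r^{(k)}\|\le2\|z^{(k+1)}-z^{(k)}\|\le\frac{2\tau}{1-q}\|r^{(k)}\|.
\end{equation}
It therefore suffices to prove that, for all small $\tau$, any $\lceil1/\tau\rceil$
consecutive steps at least halve $\|r^{(k)}\|$.

Suppose that this fails for the initial steps of a sequence of runs, indexed by $\nu$,
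with $\tau_\nu\to0$ and right-hand sides $b_\nu$. By positive homogeneity, we may assume
$\|r^{(0)}\|=1$ in each run. Let $z_\nu(s)$ be the piecewise linear function with
$z_\nu(k\tau_\nu)=z^{(k)}$. For $0\le s\le1$, put
\[
w_\nu(s)=z_\nu(s)-z_\nu(0),\qquad r_\nu(s)=V\bigl(\Psi(z_\nu(s))-b_\nu\bigr),\qquad
B_\nu(s)=VD^{(\lfloor s/\tau_\nu\rfloor)}.
\]
By \eqref{Growth}, the functions $w_\nu$ and $r_\nu$ are uniformly bounded and uniformly
Lipschitz. After passing to a subsequence, they converge uniformly to Lipschitz functions
$w$ and $r$, with $\|r(0)\|=1$ and $\|r(1)\|\ge1/2$. The functions
$\eta_\nu=\dot w_\nu-\dot w$ tend weakly to zero in $L^2[0,1]$. The definition of the
Newton step gives
\begin{equation}\label{Limit1}
B_\nu\dot w_\nu\to-r\qquad\text{in }L^2[0,1].
\end{equation}
We claim that also
\begin{equation}\label{Limit2}
B_\nu\dot w\to\dot r\qquad\text{in }L^2[0,1].
\end{equation}

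Consider one of the extrema in $\Psi$, say a maximum $\psi=\max_j l_j$ of linear forms;
minima are treated in the same way. Passing to a further subsequence, we may assume that
$l_j(z_\nu(0))-\psi(z_\nu(0))\to e_j\in[-\infty,0]$ for each $j$. At least one $e_j$ is
zero, and
\[
\psi(z_\nu(s))-\psi(z_\nu(0))\to f(s):=\max_j\bigl(e_j+l_j(w(s))\bigr).
\]
Take $s\in(0,1)$ at which $w$ and $f$ are differentiable. If $j$ attains the last maximum,
the nonnegative function $f-e_j-l_j(w)$ vanishes at $s$, and so
$l_j(\dot w(s))=\dot f(s)$. If $j$ does not attain it, then for large $\nu$ the form $l_j$
does not attain $\psi$ at the grid point preceding $s$, and is not used in $B_\nu(s)$.
Now sum over the extrema in each coordinate of $\Psi$ and multiply by $V$. For almost
every $s$, we obtain $B_\nu(s)\dot w(s)=\dot r(s)$ for all large $\nu$. Dominated
convergence yields \eqref{Limit2}.

By \eqref{Limit1} and \eqref{Limit2}, the functions $B_\nu\eta_\nu$ converge strongly to
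$-r-\dot r$. Since $\eta_\nu\to0$ weakly, \eqref{Euclid} implies
\[
(1-q)\int_0^1\|\eta_\nu\|^2\,ds\le\int_0^1\langle B_\nu\eta_\nu,\eta_\nu\rangle\,ds\to0.
\]
Hence $B_\nu\eta_\nu\to0$, that is, $\dot r=-r$. Then $\|r(1)\|=\exp(-1)<1/2$,
a contradiction.
\end{proof}

\subsection{Arbitrary damping factors}

To treat all $\tau$ at once, we estimate the set in which the Newton points keep
oscillating. The map $\phi_\beta$ coincides with a linear map $J_r$ on each of four closed
sectors $C_r$ that cover the plane:
\[
\begin{aligned}
C_0&=\{u\le0,\ v\le0\}, &\qquad J_0(u,v)&=(0,0),\\
C_1&=\{u\ge0,\ v\ge0,\ u\ge\beta v,\ v\ge\beta u\}, & J_1(u,v)&=(u,v),\\
C_2&=\{u\ge0,\ v\le\beta u\}, & J_2(u,v)&=(u,\beta u),\\
C_3&=\{v\ge0,\ u\le\beta v\}, & J_3(u,v)&=(\beta v,v).
\end{aligned}
\]
For a nonempty compact convex set $K\subset\R^2$, let $T_\beta K$ be the convex hull of
those sets $J_rK$ for which $C_r$ meets $K$.

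Write $\langle f\rangle$ for the maximum of a linear form $f$ on $K$, and put
\[
\begin{aligned}
\ell&=\max\bigl\{\langle u\rangle+\langle-u\rangle,\ \langle v\rangle+\langle-v\rangle\bigr\},
 \qquad d=\langle u-v\rangle+\langle v-u\rangle,\\
\mu&=\max\bigl\{\langle u\rangle+\langle-v\rangle+\langle v-u\rangle,\
 \langle v\rangle+\langle-u\rangle+\langle u-v\rangle\bigr\}.
\end{aligned}
\]
Subadditivity of $\langle\cdot\rangle$ gives
\begin{equation}\label{Widths}
\ell\le\mu\le\min\{2\ell,\ \ell+d\},\qquad d\le2\ell.
\end{equation}
We combine these quantities in the manner of the norms used for the joint spectral radius
\cite{RotaStrang}:
\[
N(K)=\max\bigl\{\lambda^2\ell,\ \lambda\mu,\ \mu+d,\ (\mu+2d)/\lambda\bigr\},
\qquad\lambda=4^{1/3}.
\]
Both $\ell$ and $N$ are monotone, positively homogeneous, and subadditive under addition
of sets. They are invariant under translations and under $\pm I$, $\pm S$, and they vanish
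only on single points.

\begin{proposition}\label{SetPropo}
For every $\beta\in[0,1]$, we have $N(T_\beta K)\le\lambda N(K)$. In addition,
$\ell(T_0K)\le\ell(K)$.
\end{proposition}

\begin{proof}
If $K$ meets only $C_0$, then $T_\beta K$ is a point. If $K$ meets $C_0$ and another
sector, it contains a boundary point of $C_0$. That point lies in $C_2$ or $C_3$ and is
sent to zero by the corresponding map. So $J_0K$ may be disregarded.

We may assume that $K$ meets the line $v=\beta u$ if $J_2K$ occurs in $T_\beta K$, and
the line $u=\beta v$ if $J_3K$ occurs. Indeed, the first line separates $C_2$ from
$C_1\cup C_3$, and the second separates $C_3$ from $C_1\cup C_2$. This settles the case
where at least two of $J_1K$, $J_2K$, $J_3K$ occur. If only one set $J_rK$ occurs, we can
estimate it after translating $K$ so that it contains the origin.

If $(u_0,\beta u_0)\in K$ or, respectively, $(\beta v_0,v_0)\in K$, then
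\[
\begin{aligned}
J_2(u,v)&=(1-\beta)(u,\beta u_0)+\beta(u,u-t), &\qquad t&=(1-\beta)u_0,\\
J_3(u,v)&=(1-\beta)(\beta v_0,v)+\beta(v+s,v), & s&=(\beta-1)v_0.
\end{aligned}
\]
Here $s$ and $t$ are values of $u-v$ on $K$. If one of them is not needed, let it be any
such value. We conclude that
\[
T_\beta K\subseteq(1-\beta)K^0+\beta K^1,
\]
where $K^0$ is the smallest axis-parallel rectangle containing $K$, and $K^1$ is the convex
hull of the points $(u,v)$, $(u,u-t)$ and $(v+s,v)$ with $(u,v)\in K$.

Below, $\ell$, $\mu$, $d$ without an argument refer to $K$. Clearly $\ell(K^0)=\ell$,
which proves the second assertion. By \eqref{Widths} and $3/2<\lambda<2$,
\[
N(K^0)\le\max\{\lambda^2,\,2\lambda,\,4,\,6/\lambda\}\,\ell=4\ell\le\lambda N(K).
\]
The points spanning $K^1$ have first coordinates $u$ or $v+s$. Any two of these differ by
at most $\mu$, since $-\langle v-u\rangle\le s\le\langle u-v\rangle$ and $\ell\le\mu$.
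The same holds for the second coordinates. Thus $\ell(K^1)\le\mu$. Also $d(K^1)=d$, and
\eqref{Widths} gives $\mu(K^1)\le\mu+d$. Therefore
\[
N(K^1)\le\max\bigl\{\lambda^2\mu,\ \lambda(\mu+d),\ \mu+2d,\ (\mu+3d)/\lambda\bigr\}
\le\lambda N(K),
\]
because the fourth term does not exceed the third. Subadditivity of $N$ completes the proof.
\end{proof}

\begin{theorem}\label{AllTheo}
Let $\mbf{A}$ have a distributive splitting such that either
\begin{itemize}
\item[\rm(a)] $\varrho<4^{-1/3}$, or
\item[\rm(b)] $\varrho<1$ and no interval $\pro\mbf{a}_{ij}$ has zero in its interior.
\end{itemize}
Then the method \eqref{Newton} with Clarke subgradients converges to the image of the
unique formal solution, for every $\tau\in(0,1]$, every $\mbf{b}$ and every starting vector.
\end{theorem}

\begin{proof}
The Newton points $y^{(k)}$ are bounded by Proposition~\ref{BlockPropo}(c). Let $K_j$ be
the convex hull of the limit points of the pairs $y_j^{(k)}$. By \eqref{Newton}, the
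distance from $z_j^{(k)}$ to $K_j$ tends to zero.

Fix an entry $(l,j)$, and use the notation of Proposition~\ref{BlockPropo}(a) for it.
Since $D^{(k)}$ is a Clarke subgradient, the block $(l,j)$ of $D^{(k)}-G\tl$ equals
$h_{lj}\epsilon E(\kappa I+(1-\kappa)J)$. Here $J$ is a convex combination of those $J_r$
for which $\epsilon z_j^{(k)}\in C_r$. For large $k$, all such sectors meet $\epsilon K_j$.
The limit points of this block applied to $y_j^{(k)}$ therefore lie in
\[
K_{lj}=h_{lj}E\bigl(\kappa\epsilon K_j+(1-\kappa)T_\beta(\epsilon K_j)\bigr).
\]
Proposition~\ref{SetPropo} gives $N(K_{lj})\le\lambda h_{lj}N(K_j)$. From the identity
$y^{(k)}=Vb-V(D^{(k)}-G\tl)y^{(k)}$, we obtain
\[
K_i\subseteq(Vb)_i-\sum_{l,j}\bigl(p_{il}K_{lj}+q_{il}SK_{lj}\bigr),
\qquad\text{hence}\qquad
N(K_i)\le\lambda\sum_jm_{ij}N(K_j).
\]
In case (a), $\rho(\lambda M)<1$, which forces $N(K_i)=0$ for all $i$. In case (b), all
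$\beta$ are zero, and the same argument with $\ell$ in place of $N$ and $1$ in place of
$\lambda$ gives $\ell(K_i)=0$.

So $y^{(k)}$ converges, and $z^{(k)}$ has the same limit. This limit is the solution,
because $\Psi(z^{(k)})-b=D^{(k)}(z^{(k)}-y^{(k)})\to0$.
\end{proof}

Part (b) shows that Theorem~\ref{MainTheo} cannot do without entries such as $[-\beta,1]$,
which have zero in their interior.

\section{Numerical examples}

All values below are exact.

\begin{example}
Take $\gamma=55/56$, $\beta=54/55$ and $R=5500$, and keep only the first four unknowns in
\eqref{CoreMatrix} and \eqref{Param}. We obtain the system
\[
\begin{pmatrix}
1&0&0&[-\frac{55}{56},0]\\[1mm]
[-\frac{54}{55},1]&1&0&0\\[1mm]
0&[-\frac{54}{55},1]&1&0\\[1mm]
0&0&[-\frac{54}{55},1]&1
\end{pmatrix}x=
\begin{pmatrix}
[-11000,\ 5400]\\[1mm] [-11000,\ 10791]\\[1mm] [-11000,\ 10797]\\[1mm] [0,\ 10999]
\end{pmatrix}
\]
with the formal solution
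\[
\bigl([-5527.5,\ 5400],\ [-5472.5,\ 5364],\ [-5527.5,\ 5424],\ [5527.5,\ 5572]\bigr)^\top.
\]
Both stationary iterations converge to it from any starting vector. For every $\tau$,
the Newton method has a cycle of three points $\mbf{x}(t)$, where $t$ runs over the cyclic
shifts of
\[
\frac{\tau}{1+\theta+\theta^2}\,\bigl(2+\theta,\ -1-2\theta,\ \theta-1\bigr).
\]
The Newton point is constant near each of these three points of $\R^8$. By \eqref{Newton},
the cycle therefore attracts an open set of starting vectors. As $\tau\to0$, the cycle
shrinks to $\mbf{x}(0)$, which is not a solution: its residual has the right endpoints
$0,9,3,1$.
\end{example}

\begin{example}\label{SmallExample}
Let $1/2<\alpha<1$ and $\delta=\alpha-1/2$. The system
\[
\begin{pmatrix}1&[-\alpha,\alpha]\\[1mm] [0,1]&1\end{pmatrix}x=
\begin{pmatrix}[-1-\delta,\ \delta]\\[1mm] [-1,\ 1-\delta]\end{pmatrix}
\]
has $\varrho=\sqrt\alpha$ for $G=I$. After immersion, it reads
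\[
\begin{aligned}
u_1+\alpha\max\{u_2,v_2,0\}&=1+\delta, &\qquad u_1^++u_2&=1,\\
v_1+\alpha\max\{u_2,v_2,0\}&=\delta, & v_1^++v_2&=1-\delta.
\end{aligned}
\]
Put $c=1/(2-2\alpha)>1$. With $\tau=1$ and the midpoint start, the iterates are
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|cccc}
k&u_1&v_1&u_2&v_2\\ \hline
0&1+\delta&\delta&(1-\delta)/2&1-3\delta/2\\
1&-\delta&-1-\delta&1+\delta&2\\
2&\alpha\delta+1/2&\alpha\delta-1/2&1&1-\delta\\
3&c&c-1&1-c&1-\delta
\end{array}
\]
All subgradients are unique, and those for $k=0$ and $k=3$ coincide. So the method cycles
with period three. It follows that the constant in Theorem~\ref{AllTheo}(a) cannot be
raised above $2^{-1/2}$. Taking $\alpha<3/4$, we also see that the restriction
$\tau\le\tau_0$ in Theorem~\ref{SmallTheo} cannot be dropped.
\end{example}

Thus damping does enlarge the range of $\varrho$ in which the subdifferential Newton method
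is guaranteed to converge. By Theorem~\ref{MainTheo}, however, no choice of a constant
damping factor extends this range to the whole of $\varrho<1$, where the stationary method
converges.

\end{document}
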